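# A Square-Root Gap Between Rank-Realizability and Its MILP Certificate for WSTL Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Signal Temporal Logic (WSTL) formulas are used to score trajectories. A formula is rank-realizable on a signal set if its weights can produce every ranking of that set. Karagulle, Cardona, Ozay, and Vasile test this property with a Mixed-Integer Linear Program (MILP) that ties all signals at one robustness value, each through its own critical path. This paper asks how much that certificate can miss. We construct a three-level formula with $O(d^{3/2})$ independent base weights that realizes all $d!$ rankings of $d$ scalar signals, although no weights tie more than $O(\sqrt{d\log d})$ of them. Conversely, suppose a formula with $\tilde p$ base weights is rank-realizable on $d$ signals of positive robustness. Then a subset of at least $\sqrt{d/\log_2(\tilde p(d+2))}$ signals passes the certificate when the base weights are treated as free variables. For formulas with polynomially many independent base weights, the worst case is therefore $\sqrt d$ up to logarithmic factors. One-level formulas lose nothing, and two-level formulas with $k$ groups lose at most a factor $O(\log k)$.

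## I. Introduction

Temporal logic specifications allow a system to learn from human preferences while keeping formal guarantees. Weighted Signal Temporal Logic (WSTL) attaches positive weights to the operators of a specification [1], and these weights can be fitted to comparisons between trajectories [2]. Karagulle et al. [3] call a formula *rank-realizable* on a signal set if its weights can produce every ranking. This is an instance of Raz's notion of shattering by permutations [4]. Their MILP looks for weights that tie all signals and let each be moved separately. They list as a limitation that infeasibility is inconclusive, and they ask for necessary conditions of a similar kind. Two questions arise: $(i)$ must a rank-realizable set contain a large subset that passes the certificate, and $(ii)$ how small can the largest such subset be? We know of no earlier bound for either question.

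This paper answers both questions, up to a logarithmic factor, for formulas with polynomially many independent base weights and signals of positive robustness. Among $d$ rank-realizable signals, $\Omega(\sqrt{d/\log d})$ can always be certified together. In our construction, only $O(\sqrt{d\log d})$ can even be given equal robustness. The construction therefore limits every test that starts from a tie, including the more general local-independence criterion of [3, Thm. 1]. It uses one predicate and no nested temporal operators, and it survives small perturbations of the signals.

For the lower bounds, we give a short description of every set of signals that can be ranked first, and then count descriptions, as in sample compression [5]. The square arises from the perfection of cographs [6], in the spirit of the Karchmer–Wigderson correspondence [7]. The two-level bound adapts spanning sets of intersection-closed classes [8] and the standard count for $k$-fold unions [9]. The construction uses monotone subsequences [10] and a random disperser [11]. Its main new component is a subformula that can select many signals but cannot tie them without admitting many others.

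## II. Preliminaries

We consider discrete-time signals and formulas in positive normal form with bounded time intervals, built from predicates. We write $(1{:}d)=\{1,\dots,d\}$. The weighted robustness of a predicate $\mu$ is $r(s,\mu,t)=h_\mu(s(t))$, and

$$
r\Big(s,\bigwedge\nolimits^{w}_{\ell}\phi_\ell,t\Big)=\min_\ell w_\ell\, r(s,\phi_\ell,t),\qquad
r(s,\square^w_I\phi,t)=\min_{t'\in I}w_{t'}\,r(s,\phi,t+t').
$$

The operators $\vee$ and $\Diamond$ use maxima, and Until is a finite combination of minima and maxima [3]. All weights are positive.

Unrolling this recursion at time $0$ gives a tree of min nodes and max nodes. Its $\tilde p$ leaves are the occurrences of predicate-time pairs. The *base weight* of a leaf is the product of the weights on its path from the root. The robustness is obtained by multiplying each predicate value by its base weight and evaluating the tree. We suppress nodes with one child, so there are fewer than $\tilde p$ inner nodes. The number of *levels* is the height of the tree after adjacent nodes of the same type are merged.

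A formula is *flat* if it has no Until and every temporal operator acts directly on a predicate. Apart from the trivial case of a lone predicate, every leaf of a flat formula has a weight of its own. Its base weights are thus *independent*: they can take any positive values.

Let $\mathcal X=\{s_1,\dots,s_d\}$, and identify signals with their indices. As in [3], **all signals are assumed to have positive robustness**. Individual predicate values may have either sign.

We use the logarithmic transform of [3, Sec. IV-B]. Let $v_a$ be the logarithm of the base weight of leaf $a$. Let $x_{i,a}$ be the logarithm of the predicate value of $s_i$ at $a$, or $-\infty$ if that value is not positive. For signal $i$, leaf $a$ has value $v_a+x_{i,a}$, and each inner node takes the minimum or maximum of its children. The root value $f_i(v)$ is the logarithm of the robustness. It is finite, continuous, and nondecreasing in $v$. Adding a constant to all $v_a$ adds that constant to every $f_i$.

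## III. Certified Subsets for Learning to Rank

A root-to-leaf path is *critical* for signal $i$ if all its nodes have value $f_i(v)$.

**Definition 1 (Certified set).** A set $A\subseteq\mathcal X$ is *certified* if some $v\in\mathbb R^{\tilde p}$ satisfies the following:

1. $f_i(v)=0$ for every $i\in A$;
2. every $i\in A$ has exactly one critical path;
3. these paths are distinct.

We write $\tau=\tau(\phi,\mathcal X)$ for the largest size of a certified set.

These are Conditions 1–3 of [3, Pb. 2], which the MILP encodes when base weights are decision variables. Condition 4 of that problem asks that the base weights come from operator weights. For flat formulas it is automatic, so Defn. 1 is the full certificate of [3].

Uniqueness of a critical path means that it takes a strict optimizer at every node. If it ends at leaf $a(i)$, then $f_i=v_{a(i)}+x_{i,a(i)}$ near $v$. Hence a flat formula is rank-realizable on every certified set. A single signal is certified by choosing $v$ generically and shifting it, so $\tau\ge1$. The next example shows that a rank-realizable set need not be certified.

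**Example 1.** Let $\phi=\square_{[0,1]}(s^1\ge0)\vee\square_{[0,1]}(s^2\ge0)$. Take five signals with log-values $(i,-i)$ in the first disjunct and $(\pi_i,-\pi_i)$ in the second, where $\pi=(4,5,1,2,3)$.

With log-weights $(-q,q+1)$, the first disjunct equals $\min(i-q,\,q+1-i)$. It is zero on $\{q,q+1\}$, through different leaves, and negative elsewhere. The second disjunct can do the same for $\{3,4\}$, $\{4,5\}$, $\{5,1\}$, or $\{1,2\}$. The five choices

$$
23\,|\,45,\qquad 34\,|\,51,\qquad 12\,|\,45,\qquad 23\,|\,51,\qquad 12\,|\,34
$$

each certify four signals and leave, respectively, signal $1,2,3,4,5$ strictly below. Small perturbations then give all $120$ rankings. There are only four leaves, so $\tau=4$.

**Problem 1 (Certificate gap).** How small can $\tau(\phi,\mathcal X)$ be when $\phi$ is rank-realizable on $\mathcal X$ and $|\mathcal X|=d$?

The next two sections bound this quantity from below and from above. Tab. I gives an overview.

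**Table I.** Certified subsets of a rank-realizable set of $d$ signals.

| Formula | Bound | Result |
|---|---|---|
| Any | $\tau\ge\sqrt{d/\log_2(\tilde p(d+2))}$ | Thm. 1 |
| Any | $\tau\ge\big(d/(6\log_2(d+1))\big)^{1/3}$ | Thm. 2 |
| One level | $\tau=d$ | Thm. 3 |
| Two levels, $k$ groups | $\tau\ge d/(2\log_2 3k)$ | Thm. 3 |
| A flat three-level example | $\tau=O(\sqrt{d\log d})$ | Thm. 4 |

## IV. Guaranteed Certificates for WSTL Formulas

In this section, $\phi$ is arbitrary and $v$ ranges over all of $\mathbb R^{\tilde p}$. We first introduce three concepts.

*a) Top sets.* Let $P_g(v)$ be the set of signals with positive value at node $g$, and let $P(v)$ be this set at the root. These sets depend only on which leaf values are positive. Let $\mathcal P=\{P(v):v\in\mathbb R^{\tilde p}\}$. If $\phi$ is rank-realizable, any subset can be ranked first and then separated from the rest by a shift. Thus

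$$
\phi\text{ is rank-realizable on }\mathcal X\quad\Longrightarrow\quad|\mathcal P|=2^d. \tag{1}
$$

Fix $M$ larger than every finite $|x_{i,a}|$. To *raise* a node is to set $v_a=M$ for all leaves below it, and to *lower* it is to set $v_a=-M$. Raising can only enlarge $P(v)$, and lowering can only shrink it.

*b) Cliques.* Two nodes are *incomparable* if neither lies below the other. A *min-clique* is a set of pairwise incomparable nodes in which every pair has a min node as its lowest common ancestor. A *max-clique* is defined likewise. The next fact is standard for cographs [6].

**Lemma 1.** Every nonempty set $B$ of pairwise incomparable nodes contains a min-clique and a max-clique whose sizes have product at least $|B|$.

*Proof.* Use induction on the tree. The case $|B|=1$ is trivial. Suppose the root is a max node. In each child subtree that meets $B$, induction gives a max-clique of size $\alpha_\ell$ and a min-clique of size $\beta_\ell$. The union of these max-cliques is a max-clique, and $(\sum_\ell\alpha_\ell)\max_\ell\beta_\ell\ge\sum_\ell\alpha_\ell\beta_\ell\ge|B|$. A min root is symmetric. ∎

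Cliques give certificates as follows.

**Lemma 2.** Let $g_1,\dots,g_q$ be a min-clique, and suppose that raising any one of its members changes $P(v)$. Then $\tau\ge q$. The same holds for a max-clique, with lowering in place of raising.

*Proof.* Decrease $v$ slightly and generically. This preserves which leaf values are positive, and hence the hypothesis. It also makes the finite leaf values of each signal nonzero and pairwise distinct. Let $N=\mathcal X\setminus P(v)$.

For $u=1,\dots,q$ in turn, add to all log-weights below $g_u$ the largest amount $\lambda_u\ge0$ that keeps $f_i\le0$ for all $i\in N$. This amount is finite by the hypothesis and monotonicity. Since $N$ is finite, some $i_u\in N$ becomes positive under every further increase.

Consider signal $i_u$ at this moment, and the path from $g_u$ to the root. Call a node a *side node* if it is off this path and its parent is a proper ancestor of $g_u$. If $g_u$ has value $y$, every node on the path has either value $y$ or the value of a side node. Once a side value is taken, all higher nodes on the path have side values.

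Under a small further increase, the root value is positive and arbitrarily close to zero, so it is not a side value. The whole path therefore has value $y$. Letting the increase tend to zero gives three facts:

- Every node on the path has value zero.
- Side nodes with a min parent are positive.
- Side nodes with a max parent are nonpositive.

A side node with a max parent has no clique member in its subtree. Its value is never modified, so it is nonzero and hence negative. Later steps leave $g_u$ unchanged and can only increase the other side nodes. Finally, the leaves below $g_u$ were shifted equally, so exactly one of them is zero for $i_u$.

At the end, each $i_u$ has value zero and a unique critical path, which passes through $g_u$. These $q$ signals are therefore distinct and certified. For a max-clique, decrease the log-weights while keeping $f_i\ge0$ on $P(v)$, exchange min and max, and reverse the inequalities. ∎

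For a clique with at least two members, define the *lift* of a member $b$ as its highest ancestor, possibly $b$ itself, that lies above no other member. The lifts form a clique of the same type. The parent of each lift is the lowest common ancestor of two members, so it also has that type.

*c) Skeletons.* A *skeleton* $\Gamma$ is a set of nodes that contains the root and the parent of each of its other members. Its *terminals* are its members with no child in $\Gamma$. A valuation *conforms* to $\Gamma$ if every node outside $\Gamma$ with parent in $\Gamma$ is raised when that parent is a min node, and lowered when it is a max node. The only free log-weights are then those of leaves that are terminals.

**Lemma 3.** Every $P\in\mathcal P$ equals $P(v)$ for some $v$ that conforms to a skeleton with at most $\tau^2$ terminals.

*Proof.* Every valuation conforms to the whole tree. Choose a smallest skeleton $\Gamma$ that has a conforming $v$ with $P(v)=P$.

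Consider a min-clique of at least two terminals, and let $g$ be one of its lifts. The parent of $g$ is a min node. Raising $g$ thus gives a valuation that conforms to the smaller skeleton obtained by deleting $g$ and its descendants. By minimality, raising $g$ changes $P(v)$. Lemma 2 shows that the clique has at most $\tau$ members.

Lowering gives the same bound for max-cliques. The bound also holds for singletons, since $\tau\ge1$. Lemma 1 completes the proof. ∎

**Theorem 1 (Square-root guarantee).** For every formula and every set of $d$ signals of positive robustness,

$$
|\mathcal P|\le\big(\tilde p(d+2)\big)^{\tau^2}.
$$

In particular, if $\phi$ is rank-realizable on $\mathcal X$, then

$$
\tau\ge\sqrt{\frac{d}{\log_2(\tilde p(d+2))}}.
$$

*Proof.* By Lemma 3, a member of $\mathcal P$ is determined by at most $\tau^2$ terminals, together with $P_a(v)$ for each terminal that is a leaf. A leaf has at most $d+1$ such sets, and there are fewer than $\tilde p$ inner nodes. Each entry therefore has at most $\tilde p(d+2)$ possibilities. Repeating entries gives a list of length exactly $\tau^2$, which proves the first claim. The second follows from (1). ∎

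Thm. 1 turns the certificate into a necessary condition: if no subset of the stated size is certified, then $\phi$ is not rank-realizable.

### A. A Bound Independent of the Formula Size

Thm. 1 says little when $\tilde p$ is exponential in $d$. A polynomial guarantee still holds.

**Theorem 2.** If $\phi$ is rank-realizable on $d$ signals of positive robustness, then $d\le6\tau^3\log_2(d+1)$.

*Proof.* For each signal, set to $-\infty$ all leaves below a node of value $-\infty$. This is the structural pruning used in [3], and it changes neither the scores nor the critical paths. Let $\operatorname{supp}(g)$ be the set of signals with finite value at $g$. The support of a child is now contained in that of its parent, with equality when the parent is a min node.

Let $\mathcal T$ consist of all sets $P_a(v)$ for leaves $a$, together with the supports of all nodes. A raised child of a min node, or a lowered child of a max node, has no effect when combined with its siblings. By Lemma 3, every member of $\mathcal P$ is therefore a union-intersection expression with at most $\tau^2$ inputs from $\mathcal T$. Pad it to exactly $\tau^2$ inputs by repetition. Counting binary trees, operations, and inputs gives

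$$
|\mathcal P|\le(8|\mathcal T|)^{\tau^2}. \tag{2}
$$

It remains to bound $|\mathcal T|$. Take at least $|\mathcal T|/(d+1)$ members of equal cardinality, and choose for each a node that produces it. Sets produced at equal or comparable nodes are nested, so the chosen nodes are distinct and incomparable. By Lemma 1, they contain a clique of size at least $\sqrt{|\mathcal T|/(d+1)}$.

Suppose the sets of this clique shatter a set $Z$ of $\tau+1$ signals, meaning that they cut out every subset of $Z$. For each $z\in Z$, choose a member $b_z$ whose set meets $Z$ in $\{z\}$ for a max-clique, or in $Z\setminus\{z\}$ for a min-clique. Choose $v$ so that each $b_z$ produces its set. Outside the subtrees of the $b_z$, let $v$ conform to the skeleton formed by them and their ancestors.

For a max-clique, $P(v)$ is the union of the chosen sets, and lowering the lift of $b_z$ removes $z$. For a min-clique, $P(v)$ is their intersection, and raising the lift of $b_z$ adds $z$. Indeed, that lift has the same support as its parent, and this support contains the set of some other $b_{z'}$, hence contains $z$. In both cases Lemma 2 gives $\tau\ge\tau+1$, a contradiction.

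By Sauer's lemma [12], a family on $d$ points that shatters no $\tau+1$ points has at most $\sum_{q\le\tau}\binom dq\le(d+1)^\tau$ members. Thus $|\mathcal T|\le(d+1)^{2\tau+1}$. Equations (1) and (2) give

$$
d\le\tau^2\big(3+(2\tau+1)\log_2(d+1)\big)\le6\tau^3\log_2(d+1).\qquad∎
$$

### B. Formulas with One or Two Levels

A two-level formula with $k$ *groups* is a maximum of $k$ minima of leaves, or the reverse. An example is the task $\bigwedge_{j=1}^k\Diamond_{I_j}\mu_j$ of visiting $k$ goals. Here the loss is small, whatever the time intervals are.

**Theorem 3.** Let $\phi$ be rank-realizable on $d$ signals of positive robustness. If $\phi$ has one level, then $\tau=d$. If it has two levels and $k$ groups, then $\tau\ge d/(2\log_2 3k)$.

*Proof.* Negating all log-values exchanges min and max. We allow $x_{i,a}=\pm\infty$ in this proof, so one orientation suffices in each case.

Suppose $\phi$ is a single minimum. Rank signal $i$ last, and let $a(i)$ attain its minimum. Then $x_{i,a(i)}$ is finite and smaller than $x_{i',a(i)}$ for every $i'\ne i$. Setting $v_{a(i)}=-x_{i,a(i)}$ for all $i$, and all other log-weights to $M$, certifies $\mathcal X$.

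Now suppose $\phi$ is the maximum of minima $g_1,\dots,g_k$. The family $\mathcal C_j=\{P_{g_j}(v)\}$ is closed under intersection, since valuations can be combined by coordinatewise minimum. For a subset $Z$ of one of its members, let $\operatorname{cl}_j(Z)$ be the smallest member containing $Z$.

Write $P\in\mathcal P$ as $\bigcup_jH_j$, with $H_j\in\mathcal C_j$ and $\sum_j|H_j|$ as small as possible. By minimality, $H_j$ is the closure of those of its signals that lie in no other $H_{j'}$. Choose a minimal set $Z_j$ of these signals with $\operatorname{cl}_j(Z_j)=H_j$.

For $z\in Z_j$, we have $z\notin\operatorname{cl}_j(Z_j\setminus\{z\})$. Hence there is a leaf $a(z)$ of $g_j$ at which $x_{z,a(z)}$ is finite and strictly smallest within $Z_j$. Take $v$ with $P_{g_j}(v)=H_j$ for all $j$ and with no leaf value equal to zero. Decrease each $v_{a(z)}$ to $-x_{z,a(z)}$. For signal $z$, leaf $a(z)$ is now zero, the other leaves of its group are positive, and all other groups are negative. Thus $\bigcup_jZ_j$ is certified.

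It follows that $P$ is determined by at most $\tau$ pairs $(z,j)$. By (1),

$$
2^d\le\sum_{q\le\tau}\binom{dk}{q}\le(edk/\tau)^\tau.
$$

With $\theta=d/\tau$, this reads $2^\theta\le ek\theta$. Since $e\theta\le3\cdot2^{\theta/2}$, we obtain $\theta\le2\log_23k$. ∎

## V. Rank-Realizable Sets with Small Certificates

A third level is enough to come within a logarithmic factor of Thm. 1.

**Theorem 4 (Square-root gap).** For every $d\ge2$, there are a flat three-level formula $\phi$ over the single predicate $s\ge0$, with $\tilde p=O(d^{3/2})$, and a set $\mathcal X$ of $d$ scalar signals with values in $[1/2,3]$, such that:

1. $\phi$ is rank-realizable on $\mathcal X$;
2. no valuation gives equal robustness to more than $O(\sqrt{d\log d})$ signals of $\mathcal X$.

Both properties persist under all sufficiently small perturbations of the signals.

The formula is a disjunction of *branches*. Each branch divides the signals into $n$ rows and has $n$ clauses. A clause can reject one row while sparing one signal in it, so a branch can select many signals by matching clauses to rows. However, a clause used to tie a signal no longer rejects the later signals of its row, and no clause is left over to replace it. Different branches use unrelated rows, so no large set of signals can avoid all the rows left open.

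### A. The Formula and the Signals

Let $n\ge8$ be a multiple of $4$, and put

$$
L=\lceil\ln n\rceil,\qquad D=n^2/4,\qquad d=LD,\qquad k=32nL.
$$

Other values of $d$ are treated at the end. Split the signals into $L$ *blocks* of size $D$. Give each branch $j\in(1{:}k)$ a *home block* $X_j$ and a *sign* $\epsilon_j\in\{-1,1\}$, with $16n$ branches for each combination of block and sign.

Define the *band*

$$
\mathcal B=\{(\ell,c)\in\mathbb Z_n^2: c-\ell\in\{0,\dots,n/4-1\}\}.
$$

It has $D$ cells, with $n/4$ in each row $\ell$ and each column $c$. A *layout* specifies, for every branch and every block, a bijection from that block to $\mathcal B$. Each signal thus has a row and a column in each branch. A set of signals is *scattered* in a branch if its members have distinct rows and distinct columns there.

**Lemma 4.** Some layout has both of the following properties.

(a) Fix a block, a sign, and a nonempty subset $Q$ of the block with $|Q|\le n/2$. In at least $8n$ of the branches with this home block and sign, $Q$ has a scattered subset of size at least $|Q|/8$.

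(b) For any $k$ distinct signals and any $k$ distinct pairs $(j,\ell)$, at least one of the signals has row $\ell$ in branch $j$ for at least one of the pairs.

*Proof.* Choose all bijections independently and uniformly.

For (a), let $m=|Q|$. A singleton suffices if $m\le8$, so assume $m\ge9$. If a branch fails, a maximal scattered set $S\subseteq Q$ has $|S|<m/8$, and every other member of $Q$ lies in a row or column of $S$. These rows and columns contain at most a fraction $2|S|/n\le1/8$ of the band.

For fixed $S$, condition on its cells. The remaining cells are drawn without replacement, so they all fall in these rows and columns with probability at most $8^{-(m-|S|)}$. A branch therefore fails with probability at most $2^m8^{-7m/8}\le2^{-m}$.

At least $8n$ of the $16n$ branches fail with probability at most $2^{16n}2^{-8nm}\le2^{-6nm}$. Since $2L\le2^n$ and $D\le2^n$, property (a) fails with probability at most

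$$
2L\sum_{m\ge9}D^m2^{-6nm}\le\sum_{m\ge9}2^{-4nm}<\tfrac12.
$$

For (b), fix the signals and the pairs, and let $e_j$ of the pairs belong to branch $j$. The signals avoid all these rows with probability at most

$$
\prod_j(1-e_j/n)^k\le e^{-k^2/n}=e^{-32Lk}\le n^{-32k}.
$$

There are at most $(dkn)^k=(8L^2n^4)^k\le n^{7k}$ choices of signals and pairs. Thus (b) also fails with probability less than $1/2$. ∎

Fix such a layout. For a branch $j$, a column $c$, and a row $\ell$, define the *tile* $T_{j,c,\ell}$ as follows. Take all signals with row $\ell$ in branch $j$. If $(\ell,c)\in\mathcal B$, remove the signal of the home block $X_j$ that occupies this cell.

With $\mu=(s\ge0)$, the formula is

$$
\phi=\bigvee_{j=1}^k\Big(\square_{I_j}\mu\ \wedge\bigwedge_{c\in\mathbb Z_n}\Diamond_{I_{j,c}}\mu\Big). \tag{3}
$$

The intervals partition the time domain. The interval $I_j$ has $D$ instants, labeled $(j,u)$ with $u\in X_j$. The interval $I_{j,c}$ has $n$ instants, labeled $(j,c,\ell)$ with $\ell\in\mathbb Z_n$. We call $\Diamond_{I_{j,c}}\mu$ *clause $c$* of branch $j$. The formula is flat, has three levels, and has $\tilde p=k(D+n^2)=40Ln^3\le320d^{3/2}$ leaves.

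Let $\delta_j(i)=\epsilon_ji/(4d)$, so that $|\delta_j(i)|\le1/4$. Define

$$
\begin{aligned}
x_{i,(j,u)}&=\delta_j(i)+d\cdot\mathbf 1[\epsilon_ji>\epsilon_ju],\\
x_{i,(j,c,\ell)}&=\delta_j(i)+d\cdot\mathbf 1[i\notin T_{j,c,\ell}].
\end{aligned} \tag{4}
$$

Signal $s_i$ has value $\exp(x_{i,a}/d)\in[1/2,3]$ at the instant labeled $a$. Multiplying all log-values and log-weights by $d$ changes no ranking or tie, so we work directly with (4).

### B. Realizing Every Ranking

**Lemma 5.** Let $S\subseteq X_j$ be scattered in branch $j$, with $0\le|S|\le n/2$. There is a permutation $\pi$ of $\mathbb Z_n$ such that the signals outside $\bigcup_cT_{j,c,\pi(c)}$ are exactly those of $S$.

*Proof.* Match the column of each member of $S$ to its row. There remain $n'\ge n/2$ rows and $n'$ columns. Join a remaining row and column if their cell is outside $\mathcal B$. Every vertex of this bipartite graph has degree at least $n'-n/4\ge n'/2$.

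A nonempty set of at most $n'/2$ columns thus has at least $n'/2$ neighbors, and a larger set is adjacent to every remaining row. Hall's theorem gives a perfect matching, which completes $\pi$. Each row receives one tile, and that tile omits a signal of the row exactly when its cell is occupied by a member of $S$. ∎

**Lemma 6.** The formula (3) is rank-realizable on the signals (4).

*Proof.* Represent the desired ranking by distinct target scores $y_i\in(1{:}d)$. We first distribute each block among its home branches.

Suppose $q\ge1$ signals of the block remain. The Erdős–Szekeres theorem [10] says that a sequence of $q$ distinct numbers has a monotone subsequence of length $\lceil\sqrt q\rceil$. Hence there are a sign $\epsilon$ and a set $Q$ of $\lceil\sqrt q\rceil\le n/2$ remaining signals on which $y_i$ increases with $\epsilon i$. By Lemma 4(a), choose an unused home branch $j$ of sign $\epsilon$ and a scattered set $S_j\subseteq Q$ with $|S_j|\ge\sqrt q/8$. Remove $S_j$ and repeat.

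Each step decreases $\sqrt q$ by at least $|S_j|/(2\sqrt q)\ge1/16$. There are therefore at most $16\sqrt D=8n$ steps, and a suitable unused branch is always available. Put $S_j=\emptyset$ for the unused branches. The sets $S_j$ partition $\mathcal X$.

For each branch, take $\pi_j$ from Lemma 5 and set

$$
v_{(j,c,\ell)}=\begin{cases}0,&\ell=\pi_j(c),\\-d,&\text{otherwise},\end{cases}
\qquad
v_{(j,u)}=\begin{cases}y_u,&u\in S_j,\\ d,&\text{otherwise}.\end{cases}
$$

Clause $c$ has value $\delta_j(i)$ on $T_{j,c,\pi_j(c)}$ and $\delta_j(i)+d$ elsewhere. The minimum of the clauses is thus $\delta_j(i)+d$ on $S_j$ and $\delta_j(i)$ elsewhere.

The $\square$ conjunct is at least $\delta_j(i)+1$ for every signal. For $i\in S_j$, subtract $\delta_j(i)$ from its leaves. The leaf $u=i$ gives $y_i$. A leaf with $u\in S_j$ and $\epsilon_ju>\epsilon_ji$ gives $y_u>y_i$. Every other leaf gives at least $d\ge y_i$.

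Branch $j$ therefore has value $\delta_j(i)+y_i$ on $S_j$ and $\delta_j(i)$ elsewhere. It follows that $|f_i(v)-y_i|\le1/4$ for all $i$, which gives the desired ranking. Since $\phi$ is flat, $v$ comes from operator weights. ∎

### C. Excluding Large Ties

**Lemma 7.** No valuation of (3) gives equal robustness to $6k$ of the signals (4).

*Proof.* Suppose $6k$ signals are tied, and shift $v$ so that their value is zero. Every branch is nonpositive on them. Assign each of them to a branch in which it has value zero.

At least $3k$ of these signals are assigned to branches of the same sign $\epsilon$. Order the signals by increasing $\epsilon i$. Among those assigned to branches of sign $\epsilon$, let $A_1$ be the first $2k$ and $A_2$ the next $k$. All branches of this sign share the function $\delta(i)=\epsilon i/(4d)$, which strictly increases along the order.

Consider a branch $j$ to which $m_j\ge1$ signals of $A_1$ are assigned, and let $i_0$ be the first of them. Every conjunct of the branch is nonnegative at $i_0$. Every leaf of the $\square$ conjunct strictly increases along the order, so that conjunct is positive at all later signals.

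For clause $c$, let $\ell(c)$ maximize $v_{(j,c,\ell)}$, and write $T_c=T_{j,c,\ell(c)}$. The tiles of a clause are disjoint. By (4), the clause therefore has value $\delta(i)+\alpha_c$ on $T_c$ and $\delta(i)+\beta_c$ elsewhere, where

$$
\alpha_c=\max\Big(v_{(j,c,\ell(c))},\ d+\max_{\ell\ne\ell(c)}v_{(j,c,\ell)}\Big)\ \le\ \beta_c=d+v_{(j,c,\ell(c))}.
$$

Since $\delta(i_0)+\beta_c\ge0$, the clause is positive at every signal after $i_0$ that lies outside $T_c$.

Each of the other $m_j-1$ signals $i\in A_1$ assigned to $j$ makes some conjunct zero. That conjunct must be a clause $c$ with $i\in T_c$ and $\alpha_c=-\delta(i)$. Different signals give different clauses. All these clauses are positive throughout $A_2$, because $A_2$ comes after $A_1$.

The tiles $T_c$ of the remaining $n-m_j+1$ clauses lie in at most $n-m_j+1$ rows. At least $m_j-1$ rows therefore contain none of these tiles. A signal of $A_2$ in such a row would make every conjunct of branch $j$ positive, which is impossible. Thus $A_2$ avoids at least $m_j-1$ rows of branch $j$.

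Summing over branches, the $k$ signals of $A_2$ avoid at least $|A_1|-k=k$ pairs $(j,\ell)$. This contradicts Lemma 4(b). ∎

*Proof of Thm. 4.* For $d=LD$, we have $L\ge3$ and $d\ge en$, so $L\le\ln d$. Lemmas 6 and 7 give both properties, with ties of size less than

$$
6k=384\sqrt{dL}\le384\sqrt{d\ln d}.
$$

The admissible sizes $LD$ start at $48$, and consecutive sizes differ by a factor of at most $3$. For general $d$, take the smallest admissible size that is at least $d$ and discard signals. Both properties pass to subsets.

Rank-realizability is witnessed by finitely many strict inequalities, so it survives small perturbations. At every leaf, the values (4) of different signals are distinct, so small perturbations preserve their order. Any pattern of negative, zero, and positive leaf values for the perturbed signals can then be reproduced for the original signals. This pattern determines which root values are zero, so the bound on ties also survives. ∎

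Combining Thms. 1 and 4 determines the exponent in Pb. 1 for flat formulas of polynomial size.

**Corollary 1.** Fix $C\ge2$. Consider flat formulas with at most $d^C$ base weights that are rank-realizable on $d$ signals of positive robustness. As $d\to\infty$, the minimum of $\tau$ over these instances is $\Omega(\sqrt{d/\log d})$ and $O(\sqrt{d\log d})$.

## VI. Repeated Formulas and Shared Weights

### A. Certificates for Boolean-Equivalent Formulas

The experiments of [3] enlarge certified capacities by joining a formula to copies of itself. For the signals of Thm. 4, one copy already realizes every ranking, but the certificate needs many.

**Corollary 2.** Let $\phi$ and $\mathcal X$ be as in Thm. 4, and let $\psi$ be built from $q$ copies of $\phi$ by conjunctions and disjunctions. If $\mathcal X$ is certified for $\psi$, then $q=\Omega(\sqrt{d/\log d})$.

*Proof.* The critical path of each signal passes through a copy of $\phi$ that has value zero for that signal. By Thm. 4, one copy is zero for only $O(\sqrt{d\log d})$ signals. ∎

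### B. Certificates with Shared Weights

Thms. 1 and 2 give necessary conditions for all formulas. We have used the certificate as a *sufficient* condition only for flat formulas. Some such restriction is needed, even when Condition 4 of [3, Pb. 2] is imposed.

**Example 2.** Let $\phi=\square_{[0,1]}\big((s^1\ge0)\wedge(s^2\ge0)\big)$, with temporal weights $u_0,u_1$ and conjunction weights $w_1,w_2$. For $t\in\{0,1\}$ and $j\in\{1,2\}$, let $s_{t,j}$ equal $1$ in coordinate $j$ at time $t$, and $2$ elsewhere. Unit weights tie the four signals through distinct unique critical paths.

For general weights, the robustness of $s_{t,j}$ is

$$
\min\Big(u_tw_j,\ 2\min_{t',j'}u_{t'}w_{j'}\Big).
$$

Hence $s_{0,1}\succ s_{0,2}$ requires $w_1>w_2$, while $s_{1,2}\succ s_{1,1}$ requires $w_2>w_1$. The formula is not rank-realizable on these signals. Thus [3, Thm. 2] needs an additional hypothesis, such as independence of the base weights.

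## VII. Conclusion, Limitations, and Future Work

This paper measures the distance between rank-realizability and the certificate of [3]. For flat formulas of polynomial size and signals of positive robustness, a rank-realizable set of size $d$ contains a certified subset of size $d^{1/2-o(1)}$, and the exponent $1/2$ cannot be increased. The certificate is exact for one level and loses at most a logarithmic factor in the number of groups for two levels. The square-root loss appears at three levels. It comes from the requirement of a tie, so weakening the conditions on critical paths cannot remove it.

Several limitations remain. The bounds of Cor. 1 differ by a factor of order $\log d$. For formulas of unrestricted size, we only place the exponent between $1/3$ and $1/2$. The construction uses a random layout, has large constants, and imposes no system dynamics on the signals. It concerns a given signal set and does not bound rank-capacity over the entire signal domain. When weights are shared, Thms. 1 and 2 guarantee a certificate with free base weights, which need not come from operator weights. Finally, we do not show that the necessary condition of Thm. 1 can be checked efficiently.

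## References

[1] N. Mehdipour, C.-I. Vasile, and C. Belta, "Specifying user preferences using weighted signal temporal logic," *IEEE Control Systems Letters*, vol. 5, 2021.

[2] R. Karagulle, N. Aréchiga, A. Best, J. DeCastro, and N. Ozay, "A safe preference learning approach for personalization with applications to autonomous vehicles," *IEEE Robotics and Automation Letters*, vol. 9, 2024.

[3] R. Karagulle, G. A. Cardona, N. Ozay, and C.-I. Vasile, "Expressive power of WSTL formulas for learning to rank," arXiv:2609.22464, 2026.

[4] R. Raz, "VC-dimension of sets of permutations," *Combinatorica*, vol. 20, 2000.

[5] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning*, vol. 21, 1995.

[6] D. Seinsche, "On a property of the class of $n$-colorable graphs," *Journal of Combinatorial Theory, Series B*, vol. 16, 1974.

[7] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM Journal on Discrete Mathematics*, vol. 3, 1990.

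[8] D. Helmbold, R. Sloan, and M. K. Warmuth, "Learning nested differences of intersection-closed concept classes," *Machine Learning*, vol. 5, 1990.

[9] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *Journal of the ACM*, vol. 36, 1989.

[10] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Mathematica*, vol. 2, 1935.

[11] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM Journal on Discrete Mathematics*, vol. 13, 2000.

[12] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, 1972.
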